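# Stationary CVaR-Optimal Policies: All Levels or Almost None

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the static CVaR of a finite discounted MDP is maximized by a stationary policy. This is the hypothesis under which Lim and Malik (2022) justify storing one return distribution per state-action pair. Consider a stationary policy that keeps revisiting its initial state and whose return is not constant. We show that if it is CVaR-optimal at one level, then it maximizes the expected return. The set of levels at which it is optimal is either all of $(0,1)$ or has Hausdorff dimension less than one. If the horizon $1/(1-\gamma)$ is at least 41 times the diameter of its Markov chain, then optimality at one level implies optimality at every level. Examples show that the dimension can approach one and that the horizon bound is sharp up to its constant. For continuing tasks in which risk cannot be eliminated, we obtain a dichotomy: either two risk-neutral planning problems yield a policy that is optimal at all levels, or at almost every level every optimal policy needs infinite memory.

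## 1 Introduction

When the objective in reinforcement learning (RL) is the expected discounted return, some optimal policy depends only on the current state. This fails for the conditional value-at-risk (CVaR) of the return. An optimal agent generally has to track a threshold that records how far it is from its target (Bäuerle and Ott, 2011).

Distributional RL offers a way to avoid learning a separate value for each threshold. Lim and Malik (2022) store one return distribution per state-action pair and evaluate it at the current threshold. Their guarantees assume that the CVaR-optimal policy is stationary and Markov. They also show that, even under this assumption, the simpler CVaR-greedy rule of Dabney et al. (2018) can select the wrong policy. This leaves open which problems satisfy the assumption.

Our main contribution is to show that, in continuing tasks, the assumption almost forces risk and reward to be in no conflict at all. Call a policy *dominant* if its return second-order stochastically dominates that of every other policy. Such a policy is optimal at every CVaR level. For a stationary policy with an irreducible chain and a non-constant return, we prove three statements.

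1. Optimality at one level implies optimality for the mean (Proposition 1).
2. Optimality on a set of levels of positive measure, or merely of Hausdorff dimension one, implies dominance (Proposition 2).
3. If the horizon is at least 41 times the diameter, optimality at one level implies dominance (Proposition 3).

The explanation lies in what Lim and Malik call *active sets*: the thresholds that can be encountered at each state. A stationary optimal policy must be optimal at all of them. Discounting makes the threshold dynamics expansive, so these sets are large.

After discussing related works, we prove these results in Section 2. Section 3 derives an algorithm and the infinite-memory dichotomy. Section 4 gives examples showing sharpness, and Section 5 concludes.

### 1.1 Related Works

Threshold augmentation underlies exact methods for static CVaR (Bäuerle and Ott, 2011; Bellemare et al., 2023; Pires et al., 2025; Muni et al., 2026). The need for history is usually demonstrated on a particular small MDP, as in Wang et al. (2026). Hau et al. (2023) and Godbout and Durand (2025) give counterexamples for augmentation by the risk level. We know of no earlier result that describes the levels at which a stationary policy can be optimal, or that excludes finite memory throughout a general class of discounted MDPs.

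Neighbouring objectives behave differently. Finite memory suffices for the CVaR of mean payoff (Křetínský and Meggendorfer, 2018) and of undiscounted nonnegative accumulated weights (Piribauer and Baier, 2020). For discounted entropic risk, some optimal policy is eventually stationary, and one stationary policy is optimal on a whole interval of small risk parameters (Jaquette, 1976; Bäuerle et al., 2026).

Several ingredients are borrowed. It is a familiar observation that the shortfall objective becomes the mean at large thresholds. That holes at many scales lower dimension is the principle of porosity (Koskela and Rohde, 1997). Lemma 3 is an auxiliary fact in the tradition of universal expansions (Erdős and Komornik, 1998). It uses a theorem of Feng (2016) and the separation argument of Garsia (1962). Algorithm 1 is the classical minimization of variance among mean-optimal policies (Jaquette, 1973; Sobel, 1982).

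## 2 Problem Setup and Main Results

The MDP has finitely many states, actions and reward values, an initial state $x_0$, and a discount factor $\gamma\in(0,1)$. Write
$$Z=\sum_{t\ge0}\gamma^tr_t,\qquad z_t=\sum_{k<t}\gamma^kr_k,\qquad B=\frac{\max|r|}{1-\gamma}.$$
Let $V^*$ be the optimal expected return. For a level $\alpha\in(0,1)$,
$$C_\alpha(Z)=\max_s\Big\{s-\tfrac1\alpha\mathbb E(s-Z)^+\Big\}.$$
The maximum is attained at the quantile $q_\alpha(Z)$, and at every $q$ with $\Pr(Z\le q)=\alpha$ (Rockafellar and Uryasev, 2000). A policy is *$\alpha$-optimal* if it maximizes $C_\alpha(Z)$ from $x_0$ among all randomized, history-dependent policies. Let $\mathcal L(\pi)\subseteq(0,1)$ be the set of levels at which $\pi$ is optimal.

Let $G^*(x,s)$ be the least expected shortfall $\mathbb E(s-Z)^+$ achievable from $x$. It is 1-Lipschitz in $s$ and satisfies the augmented Bellman equation (Bäuerle and Ott, 2011):
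$$G^*(x,s)=\min_a\ \gamma\,\mathbb E\Big[G^*\Big(X',\frac{s-R}{\gamma}\Big)\Bigm|x,a\Big].\tag{1}$$
Accordingly, a threshold evolves as $s_t=(s_0-z_t)/\gamma^t$.

### 2.1 Active Sets and the Expected Return

We allow slightly more than stationarity. A *finite-memory policy* has a finite memory with a fixed initial value. Its action law depends on the state and the memory, and the law of the next memory value depends on the memory and the latest transition. Stationary policies have one memory value.

Fix such a policy $\pi$. Its *nodes* are the state-memory pairs reached with positive probability from the initial node $y_0$. They form a finite Markov chain whose edges $(y,r,y')$ are the transitions of positive probability. Let $x(y)$ be the state of node $y$, and let $Z_y$ be the return from $y$. Let $\mu$ and $F$ be the law and distribution function of $Z_{y_0}$.

Define the excess shortfall
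$$\Delta(y,s)=\mathbb E(s-Z_y)^+-G^*(x(y),s).$$
It is nonnegative and continuous in $s$. Equation (1) gives
$$\Delta(y,s)\ \ge\ \gamma^t\,\mathbb E_y\,\Delta\Big(y_t,\frac{s-z_t}{\gamma^t}\Big).\tag{2}$$
Thus *zeros propagate*: if $\Delta(y,s)=0$ and $(y,r,y')$ is an edge, then $\Delta(y',(s-r)/\gamma)=0$.

We call $\pi$

- *recurrent* if its chain is irreducible;
- *risky* if no $Z_y$ is almost surely constant;
- *dominant at $y$* if $\Delta(y,\cdot)\equiv0$, and *dominant* if it is dominant at $y_0$.

The last condition is second-order stochastic dominance over all policies. Both dominance and constancy of the return pass from a node to its successors. For a recurrent policy, each therefore holds at all nodes or at none.

**Lemma 1.** *Let $q$ attain the maximum defining $C_\alpha(Z_{y_0})$. Then $\pi$ is $\alpha$-optimal if and only if*
$$\Delta(y_0,s)\le\int_q^s\big(F(v)-\alpha\big)\,dv\qquad\text{for all }s.\tag{3}$$

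*Proof.* Put $G(s)=\mathbb E(s-Z_{y_0})^+=\int_{-\infty}^sF$. The optimal CVaR is $\sup_s\{s-G^*(x_0,s)/\alpha\}$. So $\pi$ is optimal exactly when $\alpha s-G^*(x_0,s)\le\alpha q-G(q)$ for all $s$. This rearranges to (3). □

The right side of (3) is nonnegative, so a dominant policy is optimal at every level.

Call $(y,s)$ *active* at level $\alpha$ if the process $(y_t,s_t)$, started from $s_0=q_\alpha(Z_{y_0})$, reaches it with positive probability. If $\pi$ is $\alpha$-optimal, then (3) gives $\Delta(y_0,s_0)=0$. Hence $\Delta$ vanishes at every active pair.

**Lemma 2.** *If $\pi$ is risky, no $Z_y$ has an atom.*

*Proof.* Suppose otherwise. Let $S$ be the finite set of pairs $(y,z)$ at which $\Pr(Z_y=z)$ is largest. This probability is a weighted average of $\Pr(Z_{y'}=(z-r)/\gamma)$ over the edges leaving $y$. So $S$ is closed under the threshold dynamics. Starting from $(y,z)\in S$, the sequence $(z-z_t)/\gamma^t$ is therefore bounded. Hence $Z_y=z$ almost surely, a contradiction. □

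**Proposition 1.** *If $\pi$ is recurrent, risky and optimal at some level, then $\mathbb EZ_y=V^*(x(y))$ at every node.*

*Proof.* Let $\alpha$ be that level and $q=q_\alpha(Z_{y_0})$. By Lemma 2, $\Pr(Z<q)=\alpha>0$, and on this event $s_t\to+\infty$. Almost surely, every node is visited infinitely often. Thus every node $y$ has an active threshold $s\ge B$. At such a threshold,
$$0=\Delta(y,s)=V^*(x(y))-\mathbb EZ_y.\qquad\square$$

### 2.2 All Levels or Almost None

**Proposition 2.** *If a risky finite-memory policy $\pi$ is dominant at none of its nodes, then $\dim_H\mathcal L(\pi)<1$. In particular, for every discount factor, a recurrent risky policy is either dominant or optimal only on a set of levels of dimension less than one.*

The proof shows that a possible improvement at one threshold is reproduced at every scale, and that each copy excludes an interval of levels.

*Proof.* By Lemma 2, $F$ is continuous. Choose numbers $u_y$ and $\delta\in(0,1]$ such that $\Delta(y,u)\ge\delta$ whenever $|u-u_y|\le\delta$. Set
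$$K=\frac{2B+2+\max_y|u_y|}{\gamma},\qquad c=\frac{\delta^2}{2K^2},\qquad I(q,\rho)=[q-\rho,q+\rho].$$
Let $Q=\{q\in\operatorname{supp}\mu:F(q)\in\mathcal L(\pi)\}$. Then $\mathcal L(\pi)=F(Q)$, and we may assume $Q\ne\emptyset$. Throughout, $\rho\in(0,1]$, and $t$ is determined by $\gamma^{t+1}<\rho\le\gamma^t$.

*Step 1: for $q\in Q$, the interval $J=I(q,K\rho)$ contains an open interval that misses $Q$ and has mass $c\,\mu(I(q,\rho))$.*

On the event $|Z-q|\le\rho$ we have $|z_t-q|\le(B+1)\gamma^t$. Consequently $z_t+\gamma^tI(u_{y_t},\delta)\subseteq J$. Integrating (2) gives
$$\int_J\Delta(y_0,s)\,ds\ge2\delta^2\rho^2\mu(I(q,\rho)).$$
So some $s\in J$ has $\Delta(y_0,s)\ge\delta^2\rho\,\mu(I(q,\rho))/K$.

If $q'\in J$ and $\alpha=F(q')\in\mathcal L(\pi)$, then (3) gives $\Delta(y_0,s)\le2K\rho\,|F(s)-\alpha|$. Therefore
$$|F(s)-\alpha|\ge c\,\mu(I(q,\rho)).$$
The interval $F(J)$ has length at least $\mu(I(q,\rho))$, and $c\le1/2$. Hence it contains one of the two open intervals of length $c\,\mu(I(q,\rho))$ adjacent to $F(s)$. The preimage of that interval under $F$ has the required properties.

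*Step 2: for every $\eta>0$ there is $\tau\in(0,1/2]$ such that $\mu(I(s,\tau\rho))\le\eta\,\mu(I(s,K\rho))$ for all $s$ and $\rho$.*

By Lemma 2, choose $\tau$ so that each $Z_y$ gives probability at most $\eta$ to every interval of length $2\tau$. Given the first $t$ steps, the probability that $Z\in I(s,\tau\rho)$ is then at most $\eta$. It is zero unless $|z_t-s|\le(B+1)\gamma^t$, and in that case $Z\in I(s,K\rho)$ surely. Taking expectations proves the claim.

*Step 3: the mass near $Q$ decays polynomially.*

Let $N(\rho)$ be the closed $\rho$-neighbourhood of $Q$ and $n(\rho)=\mu(N(\rho))$. Put $m=8K+1$ and apply Step 2 with $\eta=c/(4m)$. The interval from Step 1 meets $N(\tau\rho)$ only within $\tau\rho$ of its endpoints. Thus, for $q\in Q$,
$$\mu\big(I(q,K\rho)\setminus N(\tau\rho)\big)\ge c\,\mu(I(q,\rho))-2\eta\,\mu(I(q,2K\rho)).$$
Sum this over a maximal $\rho/2$-separated subset $\{q_i\}$ of $Q$. The intervals $I(q_i,\rho)$ cover $N(\tau\rho)$, and no point belongs to more than $m$ of the intervals $I(q_i,2K\rho)$. We obtain
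$$m\big(n(2K\rho)-n(\tau\rho)\big)\ge c\,n(\tau\rho)-\tfrac c2\,n(2K\rho).$$
Equivalently,
$$n(\tau\rho)\le\frac{m+c/2}{m+c}\,n(2K\rho).$$
Iterating gives $n(\rho)=O(\rho^a)$ for some $a>0$.

*Step 4: covering the levels.*

Let $p$ be the least edge probability and $b=\log p/\log\gamma$. Since $q_i\in\operatorname{supp}\mu$, some walk of length $t$ has $|z_t-q_i|\le(B+1)\gamma^t$. Hence $\mu(I(q_i,K\rho))\ge p^t\ge\rho^b$.

The intervals $F(I(q_i,K\rho))$ cover $\mathcal L(\pi)$ and have lengths $\mu(I(q_i,K\rho))$. For $\varepsilon\in(0,1)$ with $b\varepsilon<a$,
$$\sum_i\mu(I(q_i,K\rho))^{1-\varepsilon}\le\rho^{-b\varepsilon}\,m\,n(K\rho)\longrightarrow0\qquad(\rho\to0).$$
Thus $\dim_H\mathcal L(\pi)\le1-\varepsilon$. □

### 2.3 When One Level Suffices

For long horizons the exceptional levels disappear, because the active sets become dense.

A *Pisot number* is a real algebraic integer greater than one whose other conjugates have modulus less than one. We use two published results.

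- The only Pisot numbers in $(1,\sqrt2]$ are $\theta_0\approx1.3247$ and $\theta_1\approx1.3803$, roots of $x^3-x-1$ and $x^4-x^3-1$ respectively (Siegel, 1944).
- If $1<\beta<\sqrt2$ and $\beta^2$ is not Pisot, the gaps between consecutive finite sums of distinct nonnegative powers of $\beta$ tend to zero (Feng, 2016, Theorem 1.4).

**Lemma 3.** *Let $\beta\in(1,\sqrt2]$ be non-Pisot and put $T=1/(\beta-1)$. Suppose a closed set $E\subseteq\mathbb R$ meets $(0,T)$ and is mapped into itself by $u\mapsto\beta u$ and $u\mapsto\beta u-1$. Then $E=\mathbb R$.*

*Proof.* The second map multiplies $T-u$ by $\beta$ and sends $[1,T)$ into $(0,T)$. Repeating it, we find $u\in E\cap(0,1)$. The set $E$ contains every point $\beta^Nu-\sum_{i<N}\epsilon_i\beta^i$ with $\epsilon_i\in\{0,1\}$.

Suppose first that $\beta^2$ is not Pisot, and fix $v\in\mathbb R$. By Feng's theorem, $\beta^Nu-v$ is within $o(1)$ of a sum of distinct powers of $\beta$. For large $N$ this sum is less than $\beta^N$, so it uses only exponents below $N$. Hence $v\in E$.

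Now suppose that $P=\beta^2$ is Pisot. Then $\beta\notin\mathbb Q(P)$. Otherwise the other conjugates of $\beta$ would be square roots of the other conjugates of $P$, and $\beta$ would be Pisot.

Let $X_N=\{\sum_{i<N}\epsilon_iP^i:\epsilon_i\in\{0,1\}\}$. Since $P\le2$, we have $\max X_N\ge P^N-1$. Induction on $X_{N+1}=X_N\cup(P^N+X_N)$ shows that its gaps are at most one. For large $N$, there are thus at least $P^Nu$ elements $a\in X_N\cap[0,P^Nu]$. For each of them, some $b\in X_N$ satisfies
$$P^Nu-a-\beta b\in E_0:=E\cap[0,\beta].$$

These points are well separated. If $a,b\in X_N-X_N$ are not both zero, then $a^2-Pb^2$ is a nonzero algebraic integer in $\mathbb Q(P)$. Its images under the other embeddings are bounded independently of $N$. Its norm is a nonzero integer, so $|a^2-Pb^2|$ is bounded below by a positive constant. Since $|a-\beta b|=O(P^N)$, we get $|a+\beta b|\ge cP^{-N}$ for a constant $c>0$.

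The $cP^{-N}/2$-neighbourhood of $E_0$ therefore has Lebesgue measure at least $cu$. As $E_0$ is compact, it has positive measure, and so it has a density point $u'\in[0,\beta]\subseteq[0,T]$. At each step, one of the two maps keeps the orbit of $u'$ inside $[0,T]$. For $H>T$, the resulting $N$-fold composition sends $I(u',H\beta^{-N})$ onto an interval containing $[T-H,H]$. The proportion of this interval outside $E$ tends to zero. Hence the open set $\mathbb R\setminus E$ is null, and so it is empty. □

Let $\mathcal C$ be a strongly connected subgraph of the chain of $\pi$, with at least one edge. Suppose that within $\mathcal C$ every node reaches every other in at most $D$ steps, where $D\ge1$. Let $\ell_y$ and $h_y$ be the least and greatest discounted sums along infinite walks in $\mathcal C$ from $y$.

**Proposition 3.** *Suppose that $1/(1-\gamma)\ge41D$ and that $\pi$ is $\alpha$-optimal. If some active pair $(y,s)$ with $y\in\mathcal C$ satisfies $\ell_y<s<h_y$, then $\pi$ is dominant at every node of $\mathcal C$.*

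*In particular, a recurrent risky policy whose chain has diameter at most $D$ is then either dominant or optimal at no level.*

The first statement allows walks to leave $\mathcal C$, so it also applies to loops in episodic tasks.

*Proof.* For the second statement, take $\mathcal C$ to be the whole chain. Lemma 2 gives $\ell_{y_0}<q_\alpha(Z_{y_0})<h_{y_0}$, so the first statement applies. We now prove the first.

*Step 1: steering the threshold to the middle.* Put $w_y=h_y-\ell_y$. A walk in $\mathcal C$ from $y$ to $y'$, of length $k$ and discounted sum $z$, defines a map $s\mapsto z+\gamma^ks$ from $[\ell_{y'},h_{y'}]$ into $[\ell_y,h_y]$. Hence $w_y\ge\gamma^Dw_{y'}$ for all $y,y'$, and all widths are positive.

Rescale each interval to $[0,1]$. The map of a walk becomes an increasing affine map of $[0,1]$ into itself. Its slope lies in $[\gamma^{k+D},\gamma^{k-D}]$ and equals $\gamma^k$ if the walk is closed. Thresholds move by the inverse map. With $\kappa=\gamma^{2D}$, every walk of length at most $D$ has slope at least $\kappa$.

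Each node has a *low edge*, whose map fixes $0$, and a *high edge*, whose map fixes $1$. These are the first edges of walks attaining $\ell_y$ and $h_y$. Along low edges, a positive threshold $u$ grows without bound, by a factor of at most $1/\kappa$ per step. High edges do the same to $1-u$. Starting from the given active pair, we therefore reach an active pair $(y,u)$ with
$$\frac{\kappa}{1+\kappa}\le u\le\frac1{1+\kappa}.$$

*Step 2: two short closed walks.* From $y$, follow $3D+1$ low edges and then return in at most $D$ steps. Let $f$ be the map of this closed walk. The first part fixes $0$ and has slope less than $\kappa$. The map of the return part sends $u$ to at most $1-\kappa(1-u)$. Thus
$$f(u)<\kappa(1-\kappa+\kappa u)\le u.$$
High edges similarly give a closed walk whose map $g$ satisfies $g(u)>u$. So $u$ lies strictly between the fixed points of $f$ and $g$.

Change coordinates so that these fixed points are $0$ and $1$. Then
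$$f(v)=\lambda v,\qquad g(v)=1-\nu+\nu v,$$
with $\lambda,\nu\in(0,1)$, and
$$\omega:=\lambda\nu\ge\gamma^{8D+2}\ge1-10D(1-\gamma)\ge\tfrac{31}{41}>1/\theta_0.$$
In these coordinates, the zero set $E$ of $\Delta(y,\cdot)$ is closed, meets $(0,1)$, and is mapped into itself by $f^{-1}$ and $g^{-1}$.

*Step 3: equalizing the slopes.* Write compositions as products and put $d=(1-\lambda)(1-\nu)$. Both $fg$ and $gf=fg+d$ have slope $\omega$. Their respective fixed points $a$ and $a'=a+d/(1-\omega)$ satisfy $f(a')=a$ and $g(a)=a'$. The intervals $f^j[a,a']$ and $g^j[a,a']$, for $j\ge0$, therefore cover $(0,1)$. So $E$ meets $[a,a']$.

In fact $E$ meets $(a,a')$. If $a'\in E$, then $a=g^{-1}(a')\in E$. If $a\in E$, the identity $ffgg=fgfg-\lambda d$ shows that $E$ contains
$$(ffgg)^{-1}(a)=a+\lambda d/\omega^2.$$
This point lies in $(a,a')$ because $\omega^2>1-\omega$.

Finally, put $\beta=1/\omega<\theta_0$ and use the coordinate $\xi=\omega(v-a)/d$. The inverses of $fg$ and $gf$ become $\xi\mapsto\beta\xi$ and $\xi\mapsto\beta\xi-1$, while $(a,a')$ becomes $(0,1/(\beta-1))$. Lemma 3 gives $E=\mathbb R$. Thus $\pi$ is dominant at $y$, and hence throughout $\mathcal C$. □

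## 3 Algorithm

A dominant policy, when one exists, can be found without distributions, thresholds or knowledge of $\alpha$. Algorithm 1 solves two ordinary discounted MDPs. For rational data it runs in polynomial time by linear programming.

**Algorithm 1** One candidate policy for all CVaR levels

1. Compute $V^*$ and the sets $\mathcal A^*(x)$ of mean-optimal actions.
2. Set $c(x,a)=\mathbb E[(R+\gamma V^*(X')-V^*(x))^2\mid x,a]$.
3. Output a deterministic stationary policy $\hat\pi$ minimizing $\mathbb E\sum_t\gamma^{2t}c(x_t,a_t)$ subject to $a_t\in\mathcal A^*(x_t)$.

**Proposition 4.** *If some finite-memory policy $\pi$ is dominant, then so is $\hat\pi$.*

*Proof.* Dominance at $s=B$ shows that $\pi$ has mean $V^*(x_0)$. It therefore uses only actions in $\mathcal A^*$, almost surely. For any such policy, the terms $r_t+\gamma V^*(x_{t+1})-V^*(x_t)$ are martingale differences, so
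$$\operatorname{Var}Z=\mathbb E\sum_t\gamma^{2t}c(x_t,a_t).$$
Thus $\hat\pi$ has the same mean as $\pi$ and no larger variance. Since $\int_{-B}^B\mathbb E(s-Z)^+ds=\frac12\mathbb E(B-Z)^2$, the excess shortfall of $\hat\pi$ at $x_0$ has nonpositive integral over $[-B,B]$. Being continuous and nonnegative, it vanishes there. It also vanishes for $s<-B$, trivially, and for $s>B$, by equality of the means. □

Suppose, then, that a recurrent risky stationary policy is $\alpha$-optimal. Algorithm 1 returns an $\alpha$-optimal policy, except possibly for $\alpha$ in a set of dimension less than one. Under the horizon condition of Proposition 3 there are no exceptions.

Dominance also removes the distinction between action-selection rules at the optimal policy. If a deterministic stationary $\pi$ is dominant at every state, then $\pi(x)$ maximizes the mean, every CVaR and every negative shortfall of the state-action return $Z^\pi(x,a)$. With ties resolved in favour of $\pi$, the table $Z^\pi$ is a common fixed point of the risk-neutral operator, the CVaR-greedy operator, and Lim and Malik's $\widetilde{\mathcal T}_\psi$ for every $\psi$.

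We next show that when $\hat\pi$ is not dominant, adding finite memory almost never restores optimality. We use two conditions.

- **(A)** Under every deterministic stationary policy, $x_0$ is reachable from every state.
- **(B)** No policy has an almost surely constant return from any state.

Condition (B) holds, for example, if there is a number $\bar r$ such that every state-action pair can pay both less and more than $\bar r$. Arbitrarily long initial runs of either kind then have positive probability.

**Proposition 5.** *Under (A) and (B), exactly one of the following holds.*

1. *The policy $\hat\pi$ is dominant, and hence optimal at every level.*
2. *For almost every $\alpha$, no finite-memory policy, deterministic or randomized, is $\alpha$-optimal.*

*Proof.* The cases are clearly exclusive. Suppose $\hat\pi$ is not dominant, and let $\pi$ be a deterministic finite-memory policy. It is risky by (B).

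If $\pi$ were dominant at a node, it would be dominant at all nodes reachable from there. The states of these nodes form a closed set under some deterministic stationary policy: at each state, copy the action of one such node. By (A), this set contains $x_0$. Restarting $\pi$ at the corresponding node would give a dominant policy, contrary to Proposition 4.

Proposition 2 now shows that $\mathcal L(\pi)$ is null. There are countably many deterministic finite-memory policies, so the union of their sets of levels is null too.

It remains to remove randomization. Let $e(x,s,a)\ge0$ be the amount by which action $a$ exceeds the minimum in (1). The quantity $\gamma^tG^*(x_t,s_t)$ is within $B\gamma^t$ of $(s_0-z_t)^+$. Telescoping therefore gives, for every policy,
$$\mathbb E(s_0-Z)^+-G^*(x_0,s_0)=\sum_t\gamma^t\,\mathbb E\,e(x_t,s_t,a_t).$$
Take a randomized $\alpha$-optimal finite-memory policy, and let $s_0$ be its $\alpha$-quantile. The left side is zero by Lemma 1, so $e=0$ along every finite history of positive probability. Replace each action law and memory-update law by one point of its support. This creates no new histories of positive probability. The resulting deterministic policy also attains $G^*(x_0,s_0)$, so its CVaR is at least $s_0-G^*(x_0,s_0)/\alpha$, which is the optimum. □

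## 4 Examples

### 4.1 An Improvement That the Active Set Misses

Consider one state and two actions. Action $a_0$ pays $0$ or $1$ with equal probability. Action $a_1$ pays $1/2$ with probability $1-\varepsilon$ and $-\Lambda$ with probability $\varepsilon$.

Let $\pi_0$ always play $a_0$. It is recurrent and risky, and its return $Z$ lies in $[0,M]$, where $M=1/(1-\gamma)$. Define the continuously differentiable functions
$$G(s)=\mathbb E(s-Z)^+,\qquad H(s)=\mathbb E(s-\tfrac12-\gamma Z)^+,$$
$$A_\varepsilon(s)=G(s)-(1-\varepsilon)H(s)-\varepsilon(s-\gamma M/2).$$
For $s\ge0$ and $\Lambda\ge M$, playing $a_1$ once before following $\pi_0$ reduces the shortfall by $A_\varepsilon(s)-\varepsilon\Lambda$. Call $s/\gamma$ and $(s-1)/\gamma$ the *successors* of $s$.

**Lemma 4.** *Let $E\subset(0,M)$ be nonempty and compact. Suppose that:*

1. *every successor of a point of $E$ that lies in $[0,M]$ belongs to $E$;*
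2. *$F(s-v)<F(s)<F(s+v)$ for all $s\in E$ and $v>0$;*
3. *for arbitrarily small $\varepsilon>0$, no maximizer of $A_\varepsilon$ on $[0,M]$ lies in $E$.*

*Then $\varepsilon$ and $\Lambda$ can be chosen so that $\pi_0$ is not dominant and $F(E)\subseteq\mathcal L(\pi_0)$.*

*Proof.* Since $A_0(1/2)=G(1/2)>0$, we can fix $\varepsilon$ as in condition 3 with $\bar A:=\max_{[0,M]}A_\varepsilon>2\varepsilon M$. For $0<\delta\le\bar A/2$, set $\Lambda=(\bar A-\delta)/\varepsilon\ge M$.

Drop the node from the notation. We have $\Delta(s)=0$ for $s\le0$. The same holds for $s\ge M$, because $a_0$ has the larger mean. On $[0,M]$, equation (1) reads
$$\Delta(s)=\max\Big\{\gamma\,\mathbb E_{a_0}\Delta\big(\tfrac{s-R}\gamma\big),\ \ A_\varepsilon(s)-\bar A+\delta+\gamma\,\mathbb E_{a_1}\Delta\big(\tfrac{s-R}\gamma\big)\Big\}.\tag{4}$$
Hence $\delta\le\sup\Delta\le\delta M$, and $\pi_0$ is not dominant.

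By compactness, we can choose $\eta>0$, independently of $\delta$, with two properties. First, the closed $\eta$-neighbourhood $E_\eta$ lies in $(0,M)$ and contains no maximizer of $A_\varepsilon$. Second, every successor of a point of $E$ is either in $E$ or farther than $\eta/\gamma$ from $[0,M]$.

Put $\Gamma(q,u)=G(q+u)-G(q)-uF(q)\ge0$. By condition 2 and compactness, we can choose $\delta$ so small that
$$\delta M<\bar A-\max_{E_\eta}A_\varepsilon,\qquad\delta M\le\min_{q\in E}\min\{\Gamma(q,\eta),\Gamma(q,-\eta)\}.$$
The first inequality makes the second entry of (4) negative on $E_\eta$. So for $q\in E$, $|u|\le\eta$ and a uniformly chosen successor $q'$ of $q$,
$$\Delta(q+u)=\gamma\,\mathbb E\Delta(q'+u/\gamma),\qquad\Gamma(q,u)=\gamma\,\mathbb E\Gamma(q',u/\gamma).\tag{5}$$
The second identity follows from $G(q)=\gamma\mathbb EG(q')$ and $F(q)=\mathbb EF(q')$, which hold for all real $q$.

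We claim that $\Delta(q+u)\le\Gamma(q,u)$ for all $q\in E$ and all $u$. For $|u|\ge\eta$, this follows from the choice of $\delta$. Suppose it holds for $|u|\ge\gamma^t\eta$, and take $\gamma^{t+1}\eta\le|u|<\gamma^t\eta$. In (5), a successor in $E$ is covered by the induction hypothesis. Any other successor has $\Delta(q'+u/\gamma)=0$. This completes the induction, and continuity covers $u=0$.

The claim is condition (3) at level $F(q)$. □

### 4.2 Short Horizons

**Proposition 6.** *Let $D\ge0$ be an integer with $\gamma^{D+1}\le1/3$, and let $\zeta<1$. Some MDP has a recurrent, risky, non-dominant stationary policy $\pi$, with chain diameter $D$, such that $\dim_H\mathcal L(\pi)>\zeta$.*

*Proof.* First let $D=0$, so $\gamma\le1/3$. For $j\ge2$, let $E$ consist of the sums $\sum_t r_t\gamma^t$ over binary sequences with no run of more than $2j$ equal digits. This is a compact subset of $(0,M)$. We check the three conditions of Lemma 4.

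One successor of a point of $E$ corresponds to the shifted sequence. The other differs from it by $1/\gamma>M$, so condition 1 holds. Flipping a distant digit gives points of $\operatorname{supp}\mu$ arbitrarily close on either side, so condition 2 holds.

For condition 3, note that $E\subset[0,\gamma M]\cup[1,M]$ and $\gamma M\le1/2$. On $[0,\gamma M]$, the function $A_0$ equals $G$ and is nondecreasing. Moreover $A_0'(\gamma M)=1/2$. Both $Z$ and $\frac12+\gamma Z$ are symmetric about $M/2$, so $A_0(M-s)=A_0(s)$. Hence $\max_EA_0<\max_{[0,M]}A_0$. This inequality persists for small $\varepsilon$.

Now $F(\sum_t r_t\gamma^t)=\sum_t r_t2^{-t-1}$. Thus $F(E)$ contains all numbers whose binary expansions are concatenations of non-constant blocks of length $j$. This self-similar set has dimension $\log(2^j-2)/\log2^j$, which tends to one.

For general $D$, insert $D$ deterministic zero-reward states after each decision. The result is the one-state problem with discount factor $\gamma^{D+1}$. □

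So the bound on the dimension in Proposition 2 cannot be lowered. The hypothesis of Proposition 6 holds whenever $1/(1-\gamma)\le0.9(D+1)$. The linear dependence on $D$ in Proposition 3 is therefore necessary.

### 4.3 Two Exceptional Discount Factors

For one-state MDPs we can be exact over the usual range of discount factors.

**Proposition 7.** *For $1/\sqrt2\le\gamma<1$, the following are equivalent.*

1. *In every one-state MDP, every risky stationary policy that is optimal at some level is dominant.*
2. *The discount factor is neither $1/\theta_0\approx0.7549$ nor $1/\theta_1\approx0.7245$.*

*Proof.* Put $\beta=1/\gamma$. Suppose first that $\beta$ is not Pisot. Let $r_-<r_+$ be the extreme rewards of the policy, and use the coordinate
$$u=\frac{\gamma(s-r_-M)}{r_+-r_-}.$$
These two rewards act on thresholds by $u\mapsto\beta u$ and $u\mapsto\beta u-1$. By Lemma 2, the quantile lies in $(0,1/(\beta-1))$. Lemma 3, applied to the zero set of $\Delta$, gives dominance.

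Now suppose that $\beta$ is Pisot, and return to the MDP of Section 4.1. Choose a prime $p$ that does not divide the norm of $\beta(\beta-1)$. Let $E$ be the set of points in $[0,M]$ obtainable from $1/p$ by taking zero or more successors. Condition 1 of Lemma 4 holds by construction.

For $s\in E$, the algebraic integer $ps$ is bounded in every embedding of $\mathbb Q(\beta)$, because the other conjugates of $\beta$ have modulus less than one. So $E$ is finite. Each of its points lies in $\beta^t/p+\mathbb Z[\beta]$ for some $t$. If one equalled $0$ or $M=\beta/(\beta-1)$, then $(\beta-1)\beta^t/p$ would be an algebraic integer, which its norm rules out. Thus $E\subset(0,M)$.

Since $\gamma\ge1/2$, the support of $Z$ is $[0,M]$, and condition 2 follows. For $s\in E$, the derivative $A_\varepsilon'(s)$ is affine in $\varepsilon$ and equals $F(s)-1\ne0$ at $\varepsilon=1$. It therefore vanishes for at most one $\varepsilon$. This gives condition 3, and Lemma 4 supplies the counterexample. □

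As an illustration, take a continuing, two-point version of Lim and Malik's synthetic task, with one state and $\gamma=0.9$. One action pays $0$ or $2$, and the other pays $0.4$ or $1.2$, with equal probabilities. The mean-optimal policy has positive shortfall at $s=4$, where always playing the second action has none. So no policy is dominant. By Proposition 7, no stationary policy is optimal at any level. By Proposition 5, at almost every level no finite-memory policy is optimal either.

### 4.4 Riskless Policies

The restriction to risky policies is needed. Take one state and $\gamma=1/4$. A safe action pays $0$, and a gamble pays $-1$ or $2$ with equal probability. Losing the first gamble makes the return negative whatever follows. A deterministic policy that ever gambles therefore has negative CVaR at all levels $\alpha\le1/2$. Deterministic policies attain $G^*$, so always playing safe is optimal on $(0,1/2]$. It does not maximize the mean.

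## 5 Conclusion and Future Work

For recurrent risky policies, exact CVaR optimality is a rigid property. It always implies optimality for the mean. It implies dominance outside a set of levels of dimension less than one, and without exception when the horizon is a large enough multiple of the diameter. Apart from exceptional levels, guarantees that assume a stationary optimum therefore describe a real trade-off between risk and reward only for policies with transient states or riskless returns. The episodic examples of Lim and Malik (2022) are of this kind.

Our results concern exact optimality, and a stationary policy may still be close to optimal. It would be useful to bound its CVaR loss from below in terms of its excess shortfall. We also leave open the best constant in Proposition 3, and whether the dichotomy of Proposition 5 extends to other families of spectral risk measures.
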